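# THE MEMORY REQUIRED FOR GLOBAL CONVERGENCE OF NETWORKS OF IDENTICAL LEARNING AUTOMATA

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** *A network of N identical finite state learning automata is considered, in which the automata receive a common binary reinforcement and exchange no information. They update asynchronously, in the limit of a small learning parameter. The optimal joint action is assumed to be unique and better than all others by a fixed gap of at most 1/3. It is shown that $\Theta(\sqrt{\log N})$ bits per automaton are necessary and sufficient for global convergence, for a fixed error probability and a fixed number of actions. No limit is placed on the convergence time or on the precision of the transition probabilities. The lower bound holds for every design of the automaton and at every time. If the automata may have different learning parameters, the requirement falls to $\Theta(\log\log N)$ bits.*

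## 1 INTRODUCTION:

Estimator algorithms lead a team of learning automata to the global optimum by storing an estimate for every joint action [NT89]. Phansalkar and Thathachar [PT92] removed this table by means of a decentralised heat bath, in which each automaton keeps only a few real parameters. This raises the question of how much memory global convergence really needs. Since a real number can hold unlimited information, the question is posed here for automata with finitely many states.

A heat bath must overcome the entropy of exponentially many joint actions, so its inverse temperature has to grow linearly with the number $N$ of automata. The same scaling appears in recent guarantees for log-linear learning [MOK24]. A finite state automaton which reproduces the Gibbs law then needs at least of the order of $N$ states, or about $\log_2 N$ bits (see the end of Section 4).

The relation between memory and team size was studied for particular automata by Tsetlin's school [T73]. Limits valid for all designs are known for a single learner [HC70, LR86, BOS24]. Independent learners which reach a team optimum are given in [YAY19], and an error floor for finite state controllers which must break symmetry over a noisy channel is given in [ZCY26]. The control of many copies of one automaton is studied in [BDG18], with a fully informed controller and noiseless commands. To the author's knowledge, the least memory for global convergence has not been determined as a function of $N$.

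In this paper it is determined, up to a constant factor in the number of bits, for asynchronous automata and a unique optimum with a fixed gap. For identical automata the answer is $\Theta(\sqrt{\log N})$ bits. Section 3 gives an algorithm with this memory, which thus has fewer states than any power of $N$. Section 4 shows that no automaton does better. Section 5 shows that unequal learning parameters reduce the answer to $\Theta(\log\log N)$ bits. The use of one common learning parameter, a convenience in [PT92], therefore has an exponential effect on the number of bits.

## 2 NOTATION:

The network contains $N$ automata, each with $m\ge2$ actions. Context vectors arrive independently from a fixed distribution. The context and the joint action $a=(a_1,\dots,a_N)$ determine the output, and the environment returns a Scalar Reinforcement Signal (SRS) $r\in\{0,1\}$. As in [PT92], the automata do not see the context. The wiring and the environment therefore enter only through

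$$f(a)=\text{Prob}\{r=1\mid a\}. \tag{2.1}$$

Every $f$ can occur, for instance when the output is $a$ itself. Let $\mathcal F(\Delta)$ be the set of $f$ having a joint action $a^*$ with

$$f(a)\le f(a^*)-\Delta\quad\text{for all } a\ne a^*. \tag{2.2}$$

An automaton consists of a finite state set $\Sigma$, a map from states to actions, and two stochastic matrices $U_0,U_1$. Its memory is $\log_2|\Sigma|$ bits. The design may depend on $N$, $m$, $\Delta$ and the permitted error, but not on $f$ or on time. Until Section 5, all automata have the same design.

At each instant $k$, each automaton independently makes an update with probability $b$, using the matrix $U_r$. Here $b$ is the learning parameter. As $b\to0$, with time $t=kb$, the network converges to a continuous time Markov chain. In this chain no two automata jump together, and an automaton in state $u$ jumps to $v\ne u$ at rate

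$$f(a(t))\,U_1(u,v)+(1-f(a(t)))\,U_0(u,v). \tag{2.3}$$

All results concern this asynchronous chain.

The network is *globally convergent with error $\delta$* if, for every $f\in\mathcal F(\Delta)$ and every initial state,

$$\liminf_{t\to\infty}\text{Prob}\{a(t)=a^*\}\ge1-\delta. \tag{2.4}$$

Let $S^*(N)$ be the least number of states for which this is possible. Theorems 3.1 and 4.1 together give the main result.

**Theorem 2.1:** For fixed $m\ge2$, $0<\Delta\le1/3$ and $0<\delta<1$,

$$\log S^*(N)=\Theta(\sqrt{\log N}). \tag{2.5}$$

## 3 ALGORITHM AND ANALYSIS:

Automaton $i$ has registers $y_i^1,\dots,y_i^L$, each of which is blank or holds an action. It plays the action in its first non-blank register, or action 1 if all are blank. The registers are divided, in order, into stages $q=1,\dots,J-1$ of $\ell$ registers each.

The automaton groups its updates into blocks of length $d$ and counts the rewards in the current block. At the end of a block it selects register $j$ with probability $\lambda_j$, and no register with the remaining probability. A selected register of stage $q$ is *refreshed* as follows.

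- If the count is at least $\theta_qd$, the current action is copied into it.
- Otherwise it receives a uniformly random action with probability $\rho_q$, and is made blank with probability $1-\rho_q$.

The parameters are

i) $\ell=\lceil\sqrt{\log_2(N+1)}\,\rceil$, $W=2^\ell$, $J=\lceil4/\Delta\rceil$ and $L=(J-1)\ell$.

ii) $\theta_q=1-q/J$, $\rho_{J-1}=N^{-4}$ and $\rho_{q-1}=\rho_q^{10W}$.

iii) $\varepsilon=\rho_0$ and $d=\lceil8\Delta^{-2}\ln(1/\varepsilon)\rceil$.

iv) $1\gg\lambda_1\gg\dots\gg\lambda_L>0$, chosen in the proof.

The number of states is at most $d^2(m+1)^L$, which is $\exp(O(\sqrt{\log N}))$ for fixed $m$ and $\Delta$.

The fast registers repair errors in the slow ones. Once $k$ errors can be repaired, the optimum is lost only when $k+1$ errors coincide. This is so rare that the next register can repair about $W$ times as many. Hierarchical repair is familiar from reliable cellular automata [G86], and decreasing aspiration levels are used for a single automaton in [LH20].

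**Theorem 3.1:** Fix $m$ and $\Delta$. For all large $N$, the $\lambda_j$ can be chosen so that the network is globally convergent with error $1/N$.

**Proof:** Let $z^j$ be the joint action read from registers $j,\dots,L$ alone, so that $z^1=a$. The *level $j$ system* is obtained by freezing the registers after $j$, with $z^{j+1}=z$.

*Step 1: Separation of time scales.* From any state, any unfrozen register of automaton $i$ can receive $a_i^*$. This happens by copying if $a=a^*$, and by a random choice otherwise. Hence each level $j$ system has a unique stationary law, as does each averaged chain below.

Consider a finite generator $A+\lambda B$, where $A$ fixes a variable $y$ and has a unique stationary law for each value of $y$. Any limit of stationary laws as $\lambda\to0$ is stationary for $A$, and gives mean zero to $B\varphi$ for every function $\varphi$ of $y$. Its conditional laws given $y$ are thus those of $A$, and its $y$-marginal is stationary for the chain with averaged rates.

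Apply this as $\lambda_L$, then $\lambda_{L-1}$, and finally $\lambda_1$ tend to zero. By uniqueness and compactness, the limits are uniform on $\mathcal F(\Delta)$. The limiting law $\pi_j(\cdot|z)$ of the joint action in the level $j$ system is given by the following recursion.

The law $\pi_0(\cdot|z)$ is concentrated at $z$. At level $j$, after a change of time scale, each $y_i^j$ is refreshed at the times of an independent Poisson process of rate one. Each refresh uses a joint action $a$ drawn from $\pi_{j-1}(\cdot|z^j)$ and a Binomial$(d,f(a))$ count. Then $\pi_j(\cdot|z)$ is the stationary average of $\pi_{j-1}(\cdot|z^j)$ in this chain. It suffices to show that $\pi_L(a^*|z)\ge1-1/(2N)$.

Say that level $j$ has *radius $k$ and error $e$* if $\pi_j(a^*|z)\ge1-e$ whenever $z$ differs from $a^*$ in at most $k$ places. Level 0 has radius 0 and error 0. Choose a stage $q^*$ with

$$f(a^*)-\Delta/2\le\theta_{q^*}\le f(a^*)-\Delta/4. \tag{3.1}$$

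Put $\rho=\rho_{q^*}$ and $\sigma=\rho^W\le N^{-4}$. By Hoeffding's inequality, any $a\ne a^*$ passes the test of a stage $q\le q^*$ with probability at most $\varepsilon$. Likewise, $a^*$ fails the test of stage $q^*$ with probability at most $\varepsilon$.

*Step 2: Stages before $q^*$.* In a stage $q\le q^*$, a refresh writes a wrong action with probability at most $\varepsilon+\rho_q\le2\rho_q$. So each level before stage $q^*$ keeps radius 0 and adds at most $2N\sigma^{10}$ to the error. On entering stage $q^*$, therefore, $e+\varepsilon\le\sigma^9$.

*Step 3: Stage $q^*$.* Let level $j-1$ have radius $k$ and error $e$, with $\gamma=e+\varepsilon\le1/2$. Let $z$ have fewer than $W(k+1)$ wrong coordinates, and let $D$ be the number of wrong coordinates of $z^j$.

While $D\le k$, every refresh writes the optimal action with probability at least $1-\gamma$. So $D$ increases at rate at most $N\gamma$ and, if positive, decreases at rate at least $1/2$. Balancing the flows between successive values of $D$ shows that the stationary flow out of $\{D\le k\}$ is at most $(2N\gamma)^{k+1}$.

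In every state, a refresh of $y_i^j$ makes $z_i^j$ correct with probability at least $1-2\rho$ if $z_i=a_i^*$, and at least $\rho/(2m)\ge\rho^2$ otherwise. Condition on the refresh times in an interval of length $N$, and consider the last refresh of each register. It follows that $D=0$ at the end of the interval with probability at least $\sigma^{2(k+1)}/2$. The mean time to return to $\{D\le k\}$ is thus at most $2N\sigma^{-2(k+1)}$. Multiplying by the flow gives, in the stationary law,

$$\text{Prob}\{D>k\}\le2N(2N\gamma/\sigma^2)^{k+1}\le(\gamma/\sigma^3)^{k+1}. \tag{3.2}$$

So level $j$ has radius $W(k+1)-1$, and the error increases by at most (3.2).

At the first level of the stage the increase is at most $\sigma^6$. At later levels $k+1\ge W\ge3$, so it is again at most $\sigma^6$ provided $\gamma\le\sigma^5$. This holds throughout, since $\sigma^9+\ell\sigma^6\le\sigma^5$. The stage ends with radius $W^\ell-1\ge N$ and error at most $\sigma^5$.

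The bound now holds for every $z$. Later levels only form mixtures of these laws, so they preserve it. ∎

## 4 LOWER BOUND:

**Theorem 4.1:** There is an absolute constant $C$ with the following property. For every automaton with at most $S$ states, $S\ge2$, and every initial state of the network, there is a joint action $a^*$ such that, when $f(a^*)=2/3$ and $f=1/3$ elsewhere,

$$\text{Prob}\{a(t)=a^*\}\le2\exp\big(-Ne^{-C(\ln S)^2}\big)\quad\text{for all }t\ge0. \tag{4.1}$$

The problem is first restated. Let $Q$ be the generator (2.3) with $f=1/3$. At $a^*$ every rate is within a factor 2 of its value in $Q$. It may be assumed that $Q$ is irreducible, because the probability in (4.1) is continuous in $U_0,U_1$ and $a^*$ will depend only on the initial state.

A *particle* jumps from $u$ to $v$ with intensity $c_t(u,v)Q(u,v)$. The *control* $c_t\in[1/2,2]$ is predictable and may depend on any additional information. The particle is *free* if $c\equiv1$. Different particles never jump together.

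Particles are coloured red or blue. A *pair* is a red and a blue particle in the same state. The *overlap* of a system is the largest number of disjoint pairs in it. A system is *admissible* if all its controls equal 1 whenever its overlap is positive. Any subsystem of an admissible system is admissible.

At least $(N-S)/2$ disjoint couples of automata have equal initial states. Colour each couple red and blue, and put $a_i^*=1$ for red and $a_i^*=2$ for blue. These automata form an admissible system, and $a(t)=a^*$ forces its overlap to be zero.

Let $\alpha(k,T)$ be the supremum of the probability of zero overlap at time $t$, over $t\le T$ and admissible systems which start as $k$ pairs. Let $B(d)$ be the least $k$ such that $\alpha(k,T)\le1/2$ for all $T$ and all irreducible generators with at most $d$ states. Clearly $B(1)=1$.

It will be shown that doubling $d$ multiplies $B(d)$ by at most a power of $S$. Over a limited range of times, the law of large numbers preserves a large overlap. Over a long range the overlap may be lost. However, a few pairs can then fall into a long-lived set containing at most half the states. By induction, they keep the control switched off until the other particles have mixed again.

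Throughout, $S$ is large and $d\le S$. Small values of $S$ are covered by increasing $C$. A number is *mild* if it is at most $\exp(S^{C'})$ for an absolute constant $C'$. The letter $K$ denotes a mild number which may change from line to line. No such constant depends on $Q$.

### 4.1 A single particle

Let $P_t=e^{tQ}$, let $H_z$ be the hitting time of $z$, and let $e_T$ be an independent exponential time of mean $T$. For $A\subseteq\Sigma$, let $\zeta_A$ be the smaller of $e_T$ and the exit time from $A$. The value $T=\infty$ is allowed if $A\ne\Sigma$.

Let $G_T^A(x,v)$ be the mean time spent at $v$ before $\zeta_A$ by a free particle started at $x$. Put $G_T=G_T^\Sigma$ and $R_T=G_T/T=(I-TQ)^{-1}$. For a free particle,

$$R_T(x,z)=\text{Prob}_x\{H_z<e_T\}\,R_T(z,z). \tag{4.2}$$

For a matrix, $|\cdot|$ denotes the largest absolute entry. For a function $\psi$, put

$$\nabla\psi(u)=\sum_{v\ne u}Q(u,v)|\psi(v)-\psi(u)|.$$

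Two consequences of the matrix forest theorem [CA02] are used. First, the entries of $G_T^A$, and the probabilities of leaving $A$ through a given state before $e_T$, are ratios of polynomials in the rates and $1/T$ which have nonnegative coefficients and degree at most $S$. Second,

$$R_t=\sum_{k<d}\sigma_kt^k\Pi_k\Big/\sum_{k<d}\sigma_kt^k, \tag{4.3}$$

where $d=|\Sigma|$, the $\sigma_k$ are positive and the $\Pi_k$ are stochastic matrices.

Part (i) of the first lemma is a form of the classical finite memory argument [HC70, LR86].

**Lemma 4.1:** Let $K_0=2\cdot4^S$.

(i) Under any control, the mean times and exit probabilities above are within a factor $K_0$ of their free values.

(ii) For $\psi:\Sigma\to[0,1]$ and $T<\infty$,

$$\sum_uG_T^A(x,u)\nabla\psi(u)\le2K_0\big(1+T\max_A|Q\psi|\big). \tag{4.4}$$

**Proof:** Let $\gamma(u)$ be the controlled mean time at $u$. Define $\bar Q(u,v)$ as the mean number of jumps from $u$ to $v$ divided by $\gamma(u)$, or as $Q(u,v)$ if $\gamma(u)=0$. Balancing entrances and exits shows that $\gamma$ is the Green function of $\bar Q$. The rates of $\bar Q$ are within a factor 2 of those of $Q$, so the forest theorem gives (i).

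For (ii), use the control $c(u,v)=1+\frac12\text{sign}(\psi(v)-\psi(u))$. The drift of $\psi$ is then $Q\psi+\frac12\nabla\psi$. Its integral up to $\zeta_A$ has mean at most 1, and $E\zeta_A\le T$. Now apply (i). ∎

The next two lemmas give bounds at fixed times. They are related to the stability problem for time inhomogeneous chains [SZ10]. Let $\bar p_t(x,w)$ be the supremum of $\text{Prob}_x\{X_t=w\}$ over all controls.

**Lemma 4.2:** For all $t,T>0$,

$$\int_0^t\bar p_s(x,w)\,ds\le Ke^{t/T}G_T(x,w),\qquad \bar p_s(x,w)\le KR_T(x,w)\ \text{ for }T/2\le s\le T. \tag{4.5}$$

**Proof:** Fix $T$ and omit it from the notation. Let $F^A_{xw}(t)$ be the supremum of $\text{Prob}_x\{X_s=w,\ s<\zeta_A\}$ over $s\ge t$ and all controls. This function is nonincreasing, so both claims follow from

$$\int_0^\infty F^A_{xw}\le(72K_0^3S^2)^{|A|}\,G^A(x,w). \tag{4.6}$$

This is proved by induction on $|A|$, the empty set being trivial.

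Let $z$ maximise $G^A(z,z)$, with maximum $g$, and put $A'=A\setminus\{z\}$. The free probability of $H_z<\zeta_A$ is $h(x)=G^A(x,z)/g$. Since $\text{Prob}_x\{H_v<\zeta_{A'}\}h(v)\le h(x)$ for a free particle, $G^{A'}h\le Sg\,h$.

Write $H_z^2$ as a double time integral and apply Lemma 4.1(i) three times. This gives, under any control,

$$E_x[H_z^2;\ H_z<\zeta_A]\le2K_0^3S^2g^2h(x).$$

The lifetime remaining after $H_z$ has conditional second moment at most $2(K_0Sg)^2$. Hence $E_x[\zeta_A^2;\,H_z<\zeta_A]\le8K_0^3S^2g^2h(x)$, and so

$$F^A_{xz}(t)\le h(x)\min\big(K_0,\ 8K_0^3S^2g^2/t^2\big).$$

The integral of this bound is at most $9K_0^3S^2G^A(x,z)$.

For $w\ne z$, decompose at the last departure from $z$. The probability of being at $w$ at a time $t<\zeta_A$ is at most

$$F^{A'}_{xw}(t)+(F^A_{xz}*\kappa)(t),\qquad \kappa=2\sum_{v\in A'}Q(z,v)F^{A'}_{vw}.$$

A convolution of nonincreasing functions $F,\kappa\ge0$ is at most $F(t/2)\int\kappa+\kappa(t/2)\int F$. This bound is nonincreasing and has integral $4\int F\int\kappa$. Now (4.6) follows from the induction hypothesis and the identity

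$$G^A(x,w)=G^{A'}(x,w)+G^A(x,z)\sum_{v\in A'}Q(z,v)G^{A'}(v,w).\qquad∎$$

**Lemma 4.3:** For each mild $\Lambda\ge1$ there are mild $\Lambda',\Lambda''\ge1$ such that $R_T(x,z)\ge1/\Lambda$ implies

$$\text{Prob}_x\{X_{T/\Lambda'}=z\}\ge1/\Lambda''$$

under every control.

**Proof:** Let $\theta_r(v)$ be the free probability of $H_z<e_r$ from $v$. For $v\ne z$, it increases continuously and strictly from 0 to 1 with $r$. Put $\Lambda'=8K_0\Lambda$.

The forest theorem gives $\theta_{r/y}\ge y^{-S}\theta_r$ for $y\ge1$. So under any control,

$$\text{Prob}_v\{H_z\le r/\Lambda'\}\ge K_0^{-1}(\Lambda'y)^{-S}\theta_r(v)-e^{-y}.$$

Taking $y$ to be a large power of $S$ shows that

$$\theta_r(v)\ge1/(2\Lambda)\quad\text{implies}\quad\text{Prob}_v\{H_z\le r/\Lambda'\}\ge1/K. \tag{4.7}$$

Next,

$$1/R_r(z,z)=1+\sum_{v\ne z}Q(z,v)\,r(1-\theta_r(v)).$$

This increases with $r$, since $r(1-\theta_r(v))=E_v\min(H_z,e_r)$. By (4.2) it is at most $\Lambda$ for $r\le T$.

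Let $Z_r=\{v:\theta_r(v)\le1/2\}$. A free particle from $v$ reaches $Z_r$ before $z$ with probability at most $2(1-\theta_r(v))$. Under any control, therefore, excursions from $z$ which reach $Z_r$ begin at mean rate at most $4K_0\Lambda/r$, for $r\le T$. A particle from $z$ thus avoids $Z_r$ up to time $r/\Lambda'$ with probability at least $1/2$.

Let $r_0=T$, and let $r_1>\dots>r_k$ be the values below $T$ at which some $\theta_r(v)$ equals $1/2$. Here $k<S$. Let $p_j$ be the infimum of $\text{Prob}_z\{X_t=z\}$ over controls and $t\le r_j/\Lambda'$. Since $Z_{r_k}=\Sigma\setminus\{z\}$, it follows that $p_k\ge1/2$.

For $j<k$, every $v\notin Z_{r_j}$ has $\theta_{r_{j+1}}(v)\ge1/2$. If $r_{j+1}/\Lambda'<t\le r_j/\Lambda'$, apply (4.7) at time $t-r_{j+1}/\Lambda'$. This gives $p_j\ge p_{j+1}/(2K)$, so $p_0\ge(2K)^{-S}$. Finally $\theta_T(x)\ge1/\Lambda$, and one more use of (4.7) completes the proof. ∎

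**Lemma 4.4:** $|QP_t|\le18S^4/t$ and $\int_0^\infty|QP_t|\,dt\le K$.

**Proof:** By the Dmitriev–Dynkin theorem [DD46], the eigenvalues of $Q$ satisfy

$$|\text{Im}\,\lambda_k|\le-\cot(\pi/S)\,\text{Re}\,\lambda_k.$$

Let $\varrho(\lambda)$ be an entry of $(\lambda I-Q)^{-1}$. Then $|\varrho(\lambda)|\le1/\text{Re}\,\lambda$ in the right half plane.

Fix $\lambda\ne0$ with $|\text{Re}\,\lambda|\le\xi$, where $\xi=|\lambda|/S^2$. Its distance from every $\lambda_k$ is at least $|\lambda|/S$. Let $\lambda_k'$ be the reflection of $\lambda_k$ in the line $\text{Re}\,w=\xi$. Apply the maximum principle to $\varrho(w)\prod_k(w-\lambda_k)/(w-\lambda_k')$ on the left of this line. It gives

$$|\varrho(\lambda)|\le\xi^{-1}\prod_k\big(1+4\xi/|\lambda-\lambda_k|\big)\le e^4/\xi.$$

Thus $|\lambda\varrho(\lambda)|\le e^4S^2$ on the sector $\text{Re}\,\lambda\ge-|\lambda|/S^2$. Integrating $\lambda\varrho(\lambda)e^{\lambda t}/(2\pi i)$ along its boundary proves the first claim.

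The Laplace transform of an entry of $QP_t$ is a stable, strictly proper rational function of degree at most $S$, bounded by $e^4S^2+1$ on the imaginary axis. For any such function, the $L^1$ norm of the impulse response is at most twice the degree times the supremum on that axis [ZDG96, Chapter 4]. Summing over entries proves the second claim. ∎

### 4.2 Time scales

Put $\eta=S^{-3}$. Choose mild numbers $K_1$, $K_2$ and $1/\epsilon$ in this order, each large enough for the inequalities below. Call $[T_0,T_1]$ *quiet* if $T_0\le\epsilon T_1$ and $|R_t-R_{T_0}|\le\epsilon$ throughout it. Call it *short* if $T_1\le(2S/\epsilon)^2T_0$.

Every compact interval in $(0,\infty)$ splits into at most $S^2$ short or quiet intervals. Indeed, two given terms $\sigma_kt^k$ of (4.3) are within a factor $2S/\epsilon$ of each other only on a short interval. Cut at the endpoints of all these intervals. On a piece lying in none of them, one term dominates and $|R_t-\Pi_k|\le\epsilon/2$. Such a piece is quiet unless it is short.

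On a quiet interval, write $R=R_{T_0}$. Call $u$ a *base* if $R(u,u)\ge1/K_1$. For a base $u$, put

$$D_u=\{v:R(u,v)\ge1/K_1\},\qquad E_u=\{v:R(u,v)\ge1/K_2\}.$$

Let $g(v,w)$ be the mean time which a free particle from $v$ spends at $v$ before hitting $w$. If $\mu$ is the stationary law of $Q$, then $\mu(v)/g(v,w)=\mu(w)/g(w,v)$, since both sides are the rate of round trips between the two states.

Let $w_u$ maximise $\mu$ on $E_u$. Let $\tau_u$ be the maximum of $g(v,w_u)$ over $v\in E_u\setminus\{w_u\}$, or 0 if this set is empty. If $\tau_u>0$, then $E_u$ contains distinct states $z,z'$ with

$$g(z,z')\ge\tau_u,\qquad g(z',z)\ge\tau_u. \tag{4.8}$$

**Lemma 4.5:** The following hold on a quiet interval.

(i) Under any control, any particle is at a base at time $T_0$ with probability at least $1-\eta$. A particle from a base $u$ is in $D_u$ at any given $t\in[T_0,T_1]$ with probability at least $1-\eta$.

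(ii) $R(v,z)\ge1/(2K_2)$ for $v,z\in E_u$, and $\tau_u\le2K_2T_0$.

(iii) Let $\tau>0$ and $\tau_u\le\tau\le2K_2T_0$. The laws at time $S^{13}\tau$ of two free particles started in $D_u$ are within $\eta$ in total variation.

**Proof:** (i) By (4.5), $\bar p_t(x,v)\le K(R(x,v)+\epsilon)$ on the interval. By (4.2), $R(x,v)\le R(v,v)$. Sum over the excluded states and take $K_1\ge2SK/\eta$.

(ii) Let $R'=R_{T_1}$. The identity $RR'-R'=(T_0/T_1)R(R'-I)$ gives $|R^2-R|\le3\epsilon$. Therefore

$$\sum_vR(u,v)\big(R(u,u)-R(v,u)\big)\le3\epsilon,$$

and all terms are nonnegative. For $v\in E_u$ it follows that $R(v,u)\ge R(u,u)-3\epsilon K_2\ge R(u,u)/2$. By (4.2), $u$ is hit from $v$ before $e_{T_0}$ with probability at least $1/2$. Hence $R(v,z)\ge R(u,z)/2$.

The time spent at $v$ before hitting $w_u$ is exponential. So

$$1/(2K_2)\le\text{Prob}_v\{H_{w_u}<e_{T_0}\}\le T_0/g(v,w_u).$$

(iii) For $t\le T_1$,

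$$R'(u,v)P_t(v,y)\le(R'P_t)(u,y)\le eR'(u,y).$$

So a free particle from $v\in D_u$ is outside $E_u$ at time $t$ with probability at most $4eSK_1/K_2\le\eta/8$. Put $t_0=8S\tau/\eta\le T_1$. Then

$$E_v\min(H_{w_u},t_0)\le S\tau+\eta t_0/8=\eta t_0/4.$$

Thus $w_u$ is hit by time $t_0$ with probability at least $1-\eta/4$. By Lemma 4.4, at $t=S^{13}\tau$ the distance between $P_t(v,\cdot)$ and $P_t(w_u,\cdot)$ is at most $\eta/4+18S^5t_0/t\le\eta/2$. ∎

### 4.3 Systems of particles

**Lemma 4.6:** Split a system into groups. For each group, allow either all controls or only those admissible for that group. Let $\varphi_j\ge0$ be a function of the state of group $j$ at time $t$. Then

$$\prod_j\inf E\varphi_j\le E\prod_j\varphi_j\le\prod_j\sup E\varphi_j,$$

where each infimum and supremum is taken over the controls allowed for that group.

**Proof:** The upper and lower value functions of each group solve finite systems of Bellman differential equations. Along the process they are nonnegative supermartingales and submartingales respectively, whatever information the controls use. The groups never jump together, so the products have the same properties. ∎

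In particular, $\alpha(jB(d),T)\le2^{-j}$ for generators with at most $d$ states. With exponential functions $\varphi_j$, the lemma also extends Hoeffding's inequality to the events of Lemma 4.5(i).

From now on, systems have at most $2n$ particles, where $n\le e^S$. Factors of $n$ are absorbed in $K$.

**Lemma 4.7:** Suppose all controls equal 1 whenever a certain group, the *guard*, has positive overlap. The guard starts as $k+1$ pairs and may have its own generator, for which $\alpha=\alpha(k,T)$. Let $O_s$ be the event that the guard has zero overlap at time $s$. Then, for every particle $i$ and $s\le T$,

$$\text{Prob}\{O_s,\ X_i(s)=u\}\le\alpha\,\bar p_s(x_i,u), \tag{4.9}$$

where $x_i$ is the initial state of $i$ and $\bar p$ refers to its generator. Further, at any $t\le T$, the joint law of the particles with generator $Q$ is within $K\alpha$ of their free law in total variation.

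**Proof:** Choose $k$ initial pairs of the guard which do not contain $i$. Lemma 4.6 then gives (4.9).

Let $V_s$ be the free probability of a given event at time $t$, as a function of the state at time $s$. A jump of one particle from $u$ to $v$ changes it by at most $\sum_w|P_{t-s}(v,w)-P_{t-s}(u,w)|$. The drift of $V_s$ vanishes outside $O_s$, and $|c-1|\le1$. Writing $\psi_{r,w}=P_r(\cdot,w)$, the required distance is therefore at most

$$\alpha\sum_i\int_0^t\sum_u\bar p_s(x_i,u)\sum_w\nabla\psi_{t-s,w}(u)\,ds.$$

For $s\ge t/2$, (4.5) and (4.4) bound the integrand by $K(1/t+|QP_{t-s}|)$. For $s\le t/2$, replace $t-s$ by $t/2$, which is allowed since $\sum_w\nabla\psi_{r,w}(u)$ is nonincreasing in $r$. Then (4.5) and (4.4) bound this part of the integral by $K(1+t|QP_{t/2}|)$. Lemma 4.4 completes the proof. ∎

Now fix $2\le d\le S$ and a generator with at most $d$ states. Put

$$M=1+S^{C_1}B(\lfloor d/2\rfloor), \tag{4.10}$$

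where $C_1$ is a large absolute integer. The next lemma is the halving step. It uses Doob's $h$-transform.

**Lemma 4.8:** Let $g(z,z')\ge\tau$ and $g(z',z)\ge\tau$, where $\tau>0$. Then one of the two states has the following property. Suppose an admissible system starts with $M$ of its pairs in that state. Let $\mathcal E$ be an event concerning the other particles at time $t=S^{13}\tau$, with free probability at least $3/4$. Then $\text{Prob}\,\mathcal E\ge K^{-M}$.

**Proof:** Let $h_0(x)$ be the free probability of hitting $z$ before $z'$. Interchanging $z$ and $z'$ if necessary, the set $A=\{h_0>1/2\}$ has at most $d/2$ elements. The required state is then $z$.

Let $h(x)$ be the free probability of hitting $z$ before leaving $A$. Since $h_0\le h+(1-h)/2$, it follows that $h\ge2h_0-1$, which is positive on $A$. Also $Qh=0$ on $A\setminus\{z\}$, and

$$0\le-Qh(z)\le2\sum_{v\ne z}Q(z,v)(1-h_0(v))=2/g(z,z')\le2/\tau. \tag{4.11}$$

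Take the $M$ pairs as the guard. Write $Q^c$ for the controlled generator of a particle, and define

$$Z=\prod_{i\in\text{guard}}h(X_i(t))\exp\Big(-\int_0^t\frac{Q^ch}{h}(X_i(s))\,ds\Big), \tag{4.12}$$

with $Z=0$ if a guard particle has left $A$. By Girsanov's theorem for jump processes, $Z$ is the density of a new probability law. Under that law the guard particles have intensities $c\,\tilde Q(u,v)$, where $\tilde Q(u,v)=Q(u,v)h(v)/h(u)$. The other intensities are unchanged.

On the states reachable from $z$, the generator $\tilde Q$ is irreducible and has at most $d/2$ states. So Lemma 4.7 applies under the new law, with $\alpha\le2^{-S^{C_1}}$.

By (4.11),

$$\ln Z\le4Mt/\tau+Y,\qquad Y=\sum_{i\in\text{guard}}\int_0^t1_{O_s}\frac{\nabla h}{h}(X_i(s))\,ds.$$

Formula (4.12) for a single free particle shows that the Green function of $\tilde Q$ satisfies $\tilde G_{\tau/4}(z,u)\le h(u)G^A_{\tau/2}(z,u)$. Hence (4.9), (4.5) and (4.4) bound the new mean of $Y$ by

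$$2M\alpha Ke^{4t/\tau}\sum_uG^A_{\tau/2}(z,u)\nabla h(u)\le K\alpha.$$

Choose $C_1$ so that this bound and the error in Lemma 4.7 are both at most $1/8$. Then $\mathcal E\cap\{Y\le1\}$ has new probability at least $1/2$. Its original probability is thus at least $\frac12\exp(-4MS^{13}-1)$. ∎

### 4.4 Proof of Theorem 4.1

Put

$$n=2S^{C_2}B(\lfloor d/2\rfloor),\qquad\beta=2^S\exp(-\eta^3n/S),$$

where the absolute integer $C_2$ is chosen last. Assume for now that $n\le e^S$. For $C_2$ large, $\beta\le1/4$ and $M\le\eta n/(2S)$. The aim is to prove that $B(d)\le n$.

*Step 1: Free motion.* Let $k\le n$ red–blue couples move freely, and let the two laws in each couple be within $\eta$ at time $t$. Then

$$\text{Prob}\{\text{overlap at }t<k-2\eta n\}\le\beta. \tag{4.13}$$

Indeed, $k$ minus the overlap is the maximum, over sets $A$, of the number of red particles in $A$ minus the number of blue ones. Each such difference has mean at most $\eta n$. Hoeffding's inequality and a union bound give (4.13).

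*Step 2: Extension in time.* For an integer $L\ge1$ and $3\eta n<k\le n$,

$$\alpha(k,LT)\le L\big(K\alpha(k-3\eta n,T)+\beta\big). \tag{4.14}$$

To see this, divide a time $t\le LT$ into $L$ equal steps. By (4.13), the free system has overlap at least $k-2\eta n$ after every step, except with probability $L\beta$. From any such state, Lemma 4.7 couples the next controlled step with a free step, with error at most $K\alpha(k-3\eta n,T)$. So the right side of (4.14) in fact bounds the probability that the overlap at $t$ is below $k-2\eta n$.

*Step 3: Crossing an interval.* It is claimed that, for every short or quiet interval and $n/2\le k\le n$,

$$\alpha(k,T_1)\le K^M\big(\alpha(k-17\eta n,T_0)+\beta\big). \tag{4.15}$$

For a short interval this follows from (4.14). Let the interval be quiet, and fix $t\le T_1$.

By Step 2 and Lemma 4.5(i), at time $T_0$ the overlap is at least $k-2\eta n$ and at most $4\eta n$ particles are away from bases. The exceptional probability is at most $K\alpha(k-3\eta n,T_0)+2\beta$. Outside this exception, select $k-6\eta n$ disjoint pairs at bases, and discard the bases which hold fewer than $\eta n/S$ of them. At least $k-7\eta n$ couples remain, each assigned to its base. Condition on the past at $T_0$ and consider only these particles.

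Call a configuration *good* if, for each remaining base $u$, at most a fraction $2\eta$ of its particles lie outside $D_u$. By Lemmas 4.5(i) and 4.6, the configuration at any fixed time in $[2T_0,T_1]$ is good except with probability $\beta$.

Call a couple *at home* if both its members are in the set $D_u$ of its base. In a good configuration at least $k-11\eta n$ couples are at home, including at least $M$ from each remaining base.

Let $\tau$ be the largest $\tau_u$ among the remaining bases, attained at $u^*$. If $\tau=0$, each $D_u$ is a single state and every good configuration has positive overlap. This settles $t\ge2T_0$, and (4.14) settles smaller $t$.

Suppose $\tau>0$. Let $z\in E_{u^*}$ be the state given by (4.8) and Lemma 4.8. By Lemmas 4.5(ii) and 4.3, there is a time $t_1\le T_0$ at which a particle from any state of $D_{u^*}$ is at $z$ with probability at least $1/K$, under every control.

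A *round* consists of a first part of length $t_1$ and a second of length $S^{13}\tau$. Its length is at most $KT_0$. Say that a round *succeeds* if the configuration at the start of either part is not good, or if the overlap at its end is at least $k-14\eta n$.

Whatever the past, a round succeeds with probability at least $K^{-M}$. To prove this, suppose it starts in a good configuration, and choose $M$ couples at home in $D_{u^*}$. By Lemma 4.6, all their members are at $z$ after the first part with probability at least $K^{-2M}$. If the configuration is then good, at least $k-12\eta n$ other couples are at home. By Lemma 4.5(iii) and (4.13), free motion during the second part gives them overlap at least $k-14\eta n$ with probability at least $3/4$. Lemma 4.8 now gives the assertion.

Take $L=\lceil nK^M\rceil$ consecutive rounds ending at $t$, with the $K$ of this assertion. If they do not fit after time $2T_0$, then $t\le LKT_0$ and (4.14) gives the bound in (4.15).

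Otherwise, all rounds fail with probability at most $e^{-n}\le\beta$. Some part of some round starts in a configuration which is not good with probability at most $2L\beta$. Outside these events, some round ends with overlap at least $k-14\eta n$. Apply (4.14) from the first such time. The conditional probability of zero overlap at $t$ is at most

$$LK\big(\alpha(k-17\eta n,T_0)+\beta\big).$$

Adding the exceptional probabilities proves (4.15).

*Step 4: Iteration.* Choose $T'>0$ so small that $\alpha(n/2,T')\le\beta$. For any $T>T'$, split $[T',T]$ into at most $S^2$ short or quiet intervals. Since $17\eta nS^2\le n/2$, repeated use of (4.15) gives

$$\alpha(n,T)\le(2K^M)^{S^2}\,2^S\exp(-n/S^{10}).$$

Here $\ln K$ is at most a power of $S$ which does not depend on $C_2$, and $M\le2S^{C_1}B(\lfloor d/2\rfloor)$. So the right side is at most $1/2$ for a sufficiently large absolute $C_2$. Thus

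$$B(d)\le2S^{C_2}B(\lfloor d/2\rfloor) \tag{4.16}$$

whenever the right side is at most $e^S$. For large $S$, $(2S^{C_2})^{\log_2S}\le e^S$. Induction from $B(1)=1$ is therefore valid, and gives $B(S)\le(2S^{C_2})^{\log_2S}$.

Finally, Lemma 4.6 applied to the network gives

$$\text{Prob}\{a(t)=a^*\}\le2^{-\lfloor(N-S)/(2B(S))\rfloor}.$$

This implies (4.1) for $N\ge2S$. For $N<2S$, (4.1) is trivial when $C$ is large. ∎

**Comment:** Suppose that a network is an exact heat bath. That is, its limiting action law is proportional to $\omega(a)e^{\kappa f(a)}$ for every $f$, where $\kappa$ and the positive probability vector $\omega$ are fixed. In the environment of Theorem 4.1, with $a^*$ minimising $\omega$, global convergence requires $\kappa=\Omega(N)$. Now compare $f\equiv1/3$ with the environment which equals $2/3$ when $a_1=1$ and $1/3$ otherwise. The odds of $a_1=1$ change by the factor $e^{\kappa/3}$. By Lemma 4.1(i) with $T\to\infty$, this factor is at most $K_0^2$. A heat bath therefore needs $\Omega(N)$ states per automaton.

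## 5 UNEQUAL LEARNING PARAMETERS:

Let automaton $i$ now have learning parameter $\lambda_ib$, so that its rates in (2.3) are multiplied by $\lambda_i$. Player dependent time scales were used for convergence to equilibria in [LC03].

**Theorem 5.1:** Fix $m$, $\Delta$ and $\delta$ as in Theorem 2.1. With suitable $\lambda_i$, global convergence is possible with $O(\log N)$ states per automaton. For large $N$, a bound $S$ on the number of states must satisfy $S\ge(\ln N)^c$, with $c>0$ absolute, even if the automata have different designs.

**Proof:** For the upper bound, use the following variant of Krinsky's automaton [NT89]. Each reward is treated as a penalty with probability $1/2$. After $d$ consecutive penalties, the automaton chooses a uniformly random action and restarts its count. It has $md$ states. If an action has reward probability $v$, the mean stay on it is proportional to

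$$\sum_{k=1}^d(1-v/2)^{-k}. \tag{5.1}$$

The terms with $k\ge d/2$ make up at least half this sum. So increasing $v$ by $\Delta/2$ multiplies it by at least $\frac12(1+\Delta/4)^{d/2}$. Choose $d=O(\log N)$ so that this factor is at least $2mN/(\delta\Delta)$.

Take $\lambda_1\gg\dots\gg\lambda_N$ and average as in Step 1 of Theorem 3.1. All the chains involved have unique stationary laws, since a penalty is always possible. It is claimed that, in the limit, if the automata after $i$ are correct, then automata $1,\dots,i$ are all correct with probability at least $1-i\delta\Delta/(2N)$.

Assume this for $i-1$. Automaton $i$ then sees reward probability at least $f(a^*)-\Delta/2$ for its optimal action, and at most $f(a^*)-\Delta$ for the others. By (5.1), it is wrong with probability at most $\delta\Delta/(2N)$. This proves the claim, and the case $i=N$ proves the upper bound.

For the lower bound, use an environment of the form in Theorem 4.1. Start automaton $i$ in a state $z_i$ of largest stationary probability within a closed class of its free generator. Choose $a_i^*$ different from the action of $z_i$. By (4.2), $R_T(z_i,z_i)\ge1/S$ for all $T$. Lemma 4.3 then shows that automaton $i$ is at $z_i$ with probability at least $1/K$, at every time and under every control. By Lemma 4.6,

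$$\text{Prob}\{a(t)=a^*\}\le(1-1/K)^N.$$

Hence $K=\Omega(N)$. Since $K$ is mild, the result follows. ∎

## 6 CONCLUSIONS:

For a unique optimum with a fixed gap of at most $1/3$, identical asynchronous automata need $\Theta(\sqrt{\log N})$ bits each for global convergence. Both bounds express the same law: a constant factor in the number of states buys a polynomial factor in that number in the size of network which can be coordinated. An exact heat bath needs about $\log_2N$ bits or more, while unequal learning parameters bring the requirement down to $\Theta(\log\log N)$ bits.

The algorithms use widely separated transition probabilities, and no useful rate of convergence is claimed for them. The lower bounds do not cover automata which update simultaneously with a fixed $b$. That case remains open, as does the memory needed for near optimal reward when there is no gap.

## 7 REFERENCES:

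[BDG18] N. Bertrand, M. Dewaskar, B. Genest, H. Gimbert and A. A. Godbole, Controlling a population, arXiv:1807.00893.

[BOS24] T. Berg, O. Ordentlich and O. Shayevitz, Statistical inference with limited memory: a survey, arXiv:2312.15225.

[CA02] P. Chebotarev and R. Agaev, Forest matrices around the Laplacian matrix, *Linear Algebra Appl.* 356, 2002.

[DD46] N. Dmitriev and E. Dynkin, On characteristic roots of stochastic matrices, *Izv. Akad. Nauk SSSR Ser. Mat.* 10, 1946.

[G86] P. Gács, Reliable computation with cellular automata, *J. Comput. System Sci.* 32, 1986.

[HC70] M. E. Hellman and T. M. Cover, Learning with finite memory, *Ann. Math. Statist.* 41, 1970.

[LC03] D. S. Leslie and E. J. Collins, Convergent multiple-timescales reinforcement learning algorithms in normal form games, *Ann. Appl. Probab.* 13, 2003.

[LH20] X. Liu and J. Y. Halpern, Bounded rationality in Las Vegas: probabilistic finite automata play multi-armed bandits, *Proc. UAI*, 2020.

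[LR86] F. T. Leighton and R. L. Rivest, Estimating a probability using finite memory, *IEEE Trans. Inform. Theory* 32, 1986.

[MOK24] A. Maddux, R. Ouhamma and M. Kamgarpour, Finite-time convergence to an ε-efficient Nash equilibrium in potential games, arXiv:2405.15497.

[NT89] K. S. Narendra and M. A. L. Thathachar, *Learning Automata: An Introduction*, Prentice Hall, 1989.

[PT92] V. V. Phansalkar and M. A. L. Thathachar, Global convergence of feedforward networks of learning automata, *Proc. IJCNN*, 1992.

[SZ10] L. Saloff-Coste and J. Zúñiga, Merging and stability for time inhomogeneous finite Markov chains, arXiv:1004.2296.

[T73] M. L. Tsetlin, *Automaton Theory and Modeling of Biological Systems*, Academic Press, 1973.

[YAY19] B. Yongacoglu, G. Arslan and S. Yüksel, Decentralized learning for optimality in stochastic dynamic teams and games with local control and global state information, arXiv:1903.05812.

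[ZCY26] R. Zhang, R. Combes and S. Yang, Symmetry breaking over multiway channels, arXiv:2611.09466.

[ZDG96] K. Zhou, J. C. Doyle and K. Glover, *Robust and Optimal Control*, Prentice Hall, 1996.
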